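# The Price of Unknown Inertia in Sampled-Data Confinement of Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic control with virtual confinement zones plans for a single integrator and uses bounded, model-free feedback to hold an unknown Euler–Lagrange system in a ball around the plan. We determine how small this ball can be when the feedback is sampled with period $h$. Suppose that the inertia is Lipschitz with eigenvalues in $[m_-,m_+]$, and put $\kappa=m_+/m_-$. Suppose that the torque, the unknown load and the plan velocity have Euclidean norms at most $\bar\tau$, $\varepsilon\bar\tau$ and $\bar u$, and that the system starts at rest on the plan. For fixed $\varepsilon\in(0,1)$, small $h$ and at least $\kappa$ degrees of freedom, the optimal radius is

$$\frac{m_+\bar u^2}{\bar\tau}+\frac{\bar\tau h^2}{m_-}\,\kappa^{\alpha},\qquad \alpha=\frac{\arcsin\varepsilon}{\pi-\arcsin\varepsilon},$$

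up to constant factors and an arbitrarily small change in the exponent. The lower bound covers every deterministic sampled controller, including those that learn. The matching controller is model-free, works in every dimension and never exceeds the torque limit. If the inertia is known, the factor $\kappa^\alpha$ disappears. For componentwise bounds we prove a weaker lower bound, in which the price of unknown inertia still exceeds every power of $\log\kappa$.

## 1 Introduction

Symbolic control turns temporal logic tasks into controllers with formal guarantees [1], but abstractions of mechanical systems are large and require a model. One remedy is to plan for a simpler system and enlarge the obstacles by a bound on the tracking error [2]. Das, Sawarkar and Jagtap [3] propose such a scheme for unknown Euler–Lagrange (EL) systems. A symbolic controller moves a ball, the Virtual Confinement Zone (VCZ), and a bounded feedback is designed to keep the configuration inside it. Every target shrinks and every obstacle grows by the radius of the ball, so this radius decides which tasks remain feasible.

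In [3] only the planner is sampled. The confinement law acts in continuous time, and the radius in its feasibility conditions tends to zero with the design speeds. A digital implementation must also sample the confinement law. It is then natural to ask how small the radius can be, and whether dispensing with the model has a cost.

Existing results leave this open. Sampled-data funnel control gives sufficient sampling rates and input levels [4], [5], and [5] lists their conservatism and the treatment of prescribed input bounds as open issues. Lower bounds on sampled accuracy are available for a scalar double integrator [6]. Black-box control of general linear systems can incur a cost exponential in the dimension [7], but those examples do not have mechanical structure. The closest work mathematically is in optimization. Vasin and Gasnikov [8] show that linear-span gradient methods with relative error $\varepsilon$ need order $\kappa^{\pi/(2\pi-2\arcsin\varepsilon)}$ iterations on quadratics with condition number $\kappa$. Our lower bound builds on their spectral construction.

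In this paper, we find the exponent with which the optimal radius depends on the inertia ratio $\kappa$. We assume Euclidean bounds, a Lipschitz inertia, a start from rest, and a load bound that is valid up to twice the plan speed. The contributions are as follows:

1. In Section 3, we show that with $n\ge\kappa$ degrees of freedom no deterministic sampled controller achieves an exponent below $\alpha$. This holds even for constant inertia and a stationary plan. We also give a weaker bound for componentwise limits, the form used in [3].
2. In Section 4, we construct a model-free controller that attains any exponent above $\alpha$, in every dimension, for sufficiently small $h$. It bounds the peak error at all times under a peak torque limit.
3. In the same section, we show that the exponent is zero when the inertia is known. The factor $\kappa^\alpha$ is therefore the price of not knowing it.

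## 2 Preliminaries and Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_\infty$ for the maximum norm. Complex powers use the principal branch. With an angle $\phi\in(0,\pi/2)$ we always associate

$$s=\sin\phi,\qquad \gamma=2-\frac{2\phi}{\pi}\in(1,2),\qquad\text{so that}\qquad \frac{2-\gamma}{\gamma}=\frac{\phi}{\pi-\phi}.$$

### 2.2 System Definition

The plant is the fully actuated EL system

$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x\in\mathbb R^n, \tag{1}$$

where $M,V,G$ are locally Lipschitz and $d$ is measurable. All four are unknown. We call $d-V-G$ the *load*.

**Assumption 1.** Constants $0<m_-\le m_+$, $L_M\ge0$, $\bar v>0$, $\bar\tau>0$ and $\varepsilon\in(0,1)$ are known such that:

- $M$ is symmetric and $L_M$-Lipschitz, with eigenvalues in $[m_-,m_+]$;
- $\|d(t)-V(x,v)-G(x)\|\le\varepsilon\bar\tau$ whenever $\|v\|\le\bar v$.

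**Assumption 2.** The VCZ center obeys $\dot\xi=u$ with $\|u\|\le\bar u$, where $0\le\bar u\le\bar v/2$ is known. Initially $x(0)=\xi(0)$ and $\dot x(0)=0$.

### 2.3 Problem Formulation and Outline of Solution

A *sampled controller* holds a torque $\tau_k$, with $\|\tau_k\|\le\bar\tau$, on $[kh,(k+1)h)$. This torque may be any function of the known constants and of the samples $(x,\dot x,\xi)(jh)$, $j\le k$. Memory and computation are unrestricted.

**Definition 2.1.** The *optimal radius* $\lambda^\star$ is the infimum of all $\lambda$ for which a single sampled controller ensures $\|x(t)-\xi(t)\|<\lambda$ for all $t\ge0$, for every plant, disturbance and center satisfying Assumptions 1 and 2.

Put $\kappa=m_+/m_-$ and $\Lambda=\bar\tau h^2/m_-$. Constructions and proofs use *normalized units*, in which $h=m_-=\bar\tau=1$. The unit of length is then $\Lambda$, and $m_+\bar u^2/\bar\tau$ becomes $\kappa\bar u^2$.

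**Example 1.** As a running example, let the load use at most half of the torque, so $\varepsilon=1/2$. The task is the invariance specification $\Box\{\|x\|<\lambda\}$, with $\xi\equiv0$.

Both bounds come from one observation: a load of size $\varepsilon\bar\tau$ can turn a full torque through the angle $\arcsin\varepsilon$.

(i) For the lower bound, the disturbance uses such rotations to hide the heavy directions of $M$ while it pushes along them.

(ii) For the upper bound, we nest feedback loops whose phase margin is slightly larger than this angle.

## 3 Lower Bounds on the VCZ Radius

### 3.1 Euclidean Bounds

Each sample reveals the action of $M^{-1}$ on one perturbed vector. The following theorem converts this limit on information into a displacement.

**Theorem 3.1.** Let $0<\phi<\arcsin\varepsilon$, and let $T\ge2$ be an integer with $3T\le n$ and $5T^\gamma\le\kappa$. Take $V=G=0$ and $\xi\equiv0$. For every sampled controller there are a constant $M$ and a piecewise constant $d$, satisfying Assumption 1, such that

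$$\|x(Th)\|\ge\frac{\varepsilon-\sin\phi}{30}\,T^{2\phi/\pi}\,\Lambda .$$

*Proof.* See Appendix A. ∎

**Remark 3.2.** The eigenvalues of this $M$ do not depend on the controller. The bound therefore holds even if only the principal axes are unknown. It also applies to any sampled method for enforcing invariance, whether or not that method uses a VCZ.

**Example 1 (continued).** Take $\phi$ close to $\pi/6$ and $T$ as large as allowed. For $n\ge\kappa$, the specification requires $\lambda/\Lambda$ to grow almost like $\kappa^{1/5}$.

### 3.2 Componentwise Bounds

Rotations do not preserve a box. However, choosing the hidden directions at random keeps a small rotation within the componentwise limits.

**Theorem 3.3.** Replace the Euclidean limits by $\|\tau\|_\infty\le\bar\tau$ and $\|d\|_\infty\le\varepsilon\bar\tau$. Let $V=G=0$, $\xi\equiv0$ and $n=\lceil\kappa\rceil$, with $\kappa$ sufficiently large in terms of $\varepsilon$. For every sampled controller there are an admissible constant $M$ and an admissible $d$ such that

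$$\sup_t\|x(t)\|\ge\sqrt n\,\Lambda\,\exp\!\Big(\frac{\varepsilon}{30}\sqrt{\ln\kappa}\Big).$$

If the constant matrix $M$ is known, the radius $C\sqrt n\,\Lambda$ is achievable, with $C$ depending only on $\varepsilon$.

*Proof.* See Appendix D. ∎

## 4 Sampled Control for Confinement Within the VCZ

### 4.1 Controller Design

Fix $\varepsilon<\varepsilon_1<\sin\phi$ and an integer $L\ge1$. As in [3], Stage I generates a reference velocity and Stage II tracks it. The stages communicate through a splitting of the velocity error into parts, each bounded both in momentum and in velocity.

**Proposition 4.1.** Consider the velocity plant

$$M(\nu_{k+1}-\nu_k)=\tau_k+w_k,\qquad \nu_0=0,\qquad \|w_k\|\le\varepsilon_1, \tag{2}$$

where $M$ is constant, symmetric and unknown, with eigenvalues in $[1,\kappa]$. There is a causal law with $\|\tau_k\|\le1$ that reports at every step a splitting $\nu_k=\sum_{\ell=0}^L\nu_k^\ell$. All parts are zero at $k=0$, and

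$$\|M\nu^\ell_k\|\le Q_\ell,\qquad \|\nu_k^\ell\|\le W_\ell,\qquad \sum_{\ell=0}^LQ_\ell W_\ell\le C\kappa^{\frac{\phi}{\pi-\phi}+\frac1L}. \tag{3}$$

Here $C$ depends only on $\varepsilon_1,\phi,L$. The numbers $Q_\ell\ge1$ and $W_\ell$ depend only on these and $\kappa$.

*Proof.* The law is Stage II below. See Appendix B. ∎

#### 4.1.1 Stage I

Stage I cancels each source of position error by a moving average. The averaging window is proportional to the momentum of that source, so the cancellation needs little torque. Set $\mu=(\varepsilon_1-\varepsilon)/(2L+5)$ and

$$S_\ell=\lceil 8Q_\ell/\mu\rceil\ \ (0\le\ell\le L),\qquad S_{L+1}=\lceil4/\mu\rceil,\qquad S_{L+2}=1+\lceil2\kappa\bar u/\mu\rceil .$$

With $v_k=\dot x(k)$, define

$$y^{L+1}_k=x(k+1)-x(k)-v_k,\qquad y_k^{L+2}=\xi(k)-\xi(k+1).$$

The signals $y^0,\dots,y^L$ are defined in (5), and all signals vanish for $k<0$. The reference velocity is

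$$r_k=-\sum_{i=0}^{L+2}\frac1{S_i}\sum_{j=k-S_i}^{k-1}y^i_j. \tag{4}$$

Because $M(x)$ varies, we restart Stage II every $P=\max_{i\le L+1}S_i$ samples. In the *epoch* $k_0\le k\le k_0+P$, let $o^\ell$ be the parts reported at time $k_0$ by the previous copy of Stage II. In the first epoch $o^\ell=0$. Put $\chi_k=1-(k-k_0)/P$. A fresh copy receives $\nu_k$, chooses $\tau_k$ and reports the parts $\nu_k^\ell$, where

$$\nu_k=v_k-r_k-\chi_k\sum_{\ell=0}^L o^\ell,\qquad y_k^\ell=\nu^\ell_k+\chi_ko^\ell. \tag{5}$$

Since $\chi$ vanishes at the end of an epoch, every copy starts from $\nu=0$, and the two definitions of $y^\ell$ at an epoch boundary agree.

#### 4.1.2 Stage II

Stage II has layers $0,\dots,L$. A layer receives a *request*, which is an impulse, and later returns an *answer*, which is a velocity increment. For integers $K\ge1$ and $B\ge2$ chosen in Appendix B, put

$$J=KB,\quad \rho=1-\frac1B,\quad U_\ell=KJ^\ell,\quad m_\ell=\frac{B^{\gamma\ell}}K,\quad c(z)=\sum_{i\ge0}c_iz^i=(1-\rho z)^{-\gamma}.$$

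**Layer 0.** Given a request $b$, apply the torque $b/N$ for $N=\max\{1,\lceil\|b\|\rceil\}$ samples. Answer with the measured change of $\nu$.

**Layer $\ell\ge1$.** Write $m=m_{\ell-1}$ and $U=U_{\ell-1}$. The layer works in rounds $j=0,1,\dots$, numbered consecutively across requests. Given a request $b'$, set $\beta_j=b'/J$ for the next $J$ rounds. In round $j$:

1. Compute $b_j=\beta_j-m\sum_{i=1}^jc_i\,g_{j-i}$ and $N_j=\max\{1,\lceil\|b_j\|/U\rceil\}$.
2. Send the request $b_j/N_j$ to layer $\ell-1$, $N_j$ times in succession. Let $g_j$ be the sum of the answers.
3. Compute $\hat g_j=B^{-\gamma}\sum_{i=0}^jc_i\,g_{j-i}$.

After these $J$ rounds, answer with the sum of their $\hat g_j$.

**Closing the loop.** Let $\hat\nu$ be the sum of all answers of layer $L$ so far. Whenever layer $L$ is free, it receives the request $-m_L\hat\nu$.

**Reported parts.** The part $\nu^0$ is the change of $\nu$ since layer 0 last answered. For $\ell\ge1$, the part $\nu^\ell$ is the *backlog* of layer $\ell$: the sum of the answers it has received minus the sum of those it has returned. We add $\hat\nu$ to $\nu^L$. The parts then sum to $\nu$.

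**Remark 4.2.** The filter $c$ is a discrete form of Bode's constant-phase loop [9], with phase margin at least $\phi$ for every mass. Such a loop bounds the torque only in mean square, so its peaks may be large. Step 2 spreads each peak over time before passing it down. Lemma B.2 shows that a layer passes the relative error $\varepsilon_1$ upward unchanged, apart from a small additive term. This is why the peak limit costs nothing in the exponent.

### 4.2 Feasibility Conditions

In normalized units, put $\omega=2PL_M\bar v$. We require

$$2\omega\le\mu,\qquad \omega W_\ell\le Q_\ell\ \ (0\le\ell\le L),\qquad 3+4\sum_{\ell=0}^L W_\ell<\bar v/2. \tag{6}$$

In terms of the original data, $\omega=2PhL_M\bar v/m_-$ and the normalized speed limit is $m_-\bar v/(\bar\tau h)$. Hence (6) holds for all $h\le h_0$, for some $h_0>0$ independent of $n$ and $\bar u$. If $M$ is constant and the load bound holds at all speeds, no restriction on $h$ is needed.

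### 4.3 The Optimal Radius

The following theorem combines the two bounds.

**Theorem 4.3.** Let Assumptions 1 and 2 hold, let $\eta>0$, and put $\alpha=\arcsin\varepsilon/(\pi-\arcsin\varepsilon)$. There are $C_1,C_2>0$, depending only on $\varepsilon$ and $\eta$, and $h_0>0$, depending only on $\eta$ and the constants in Assumption 1, such that:

**(i)** If $n\ge\kappa$, then for every $h>0$,

$$\lambda^\star\ge C_1\Big(\frac{m_+\bar u^2}{\bar\tau}+\frac{\bar\tau h^2}{m_-}\kappa^{\alpha-\eta}\Big).$$

**(ii)** For every $n$ and every $h\le h_0$,

$$\lambda^\star\le C_2\Big(\frac{m_+\bar u^2}{\bar\tau}+\frac{\bar\tau h^2}{m_-}\kappa^{\alpha+\eta}\Big).$$

The controller of Section 4.1 achieves this radius and keeps $\|\dot x\|\le\bar v$.

**(iii)** If the controller is given $M(\cdot)$, then (ii) holds with $\kappa^{\alpha+\eta}$ replaced by $1$, for a modified Stage II.

*Proof.* See Appendix C. ∎

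**Example 1 (continued).** For $\varepsilon=1/2$, $n\ge\kappa$ and small $h$, the optimal exponent is exactly $1/5$. The load ratios $1/\sqrt2$ and $\sqrt3/2$ give $1/3$ and $1/2$.

## 5 Comparison and Discussion

The first term in Theorem 4.3 is a braking distance. It has the form of the "most efficient" radius in [3], a squared speed divided by an available acceleration. For fast plans it dominates, and model-free control loses at most a constant factor.

The second term limits the "least conservative" regime of [3], in which the plan is slowed down to shrink the zone. The sampling margin of the planner in [3] does not depend on the plant. Under the hypotheses of Theorem 4.3, the sampling margin of the confinement loop exceeds its known-model value by a power of $\kappa$. Online identification cannot remove this factor, since the guarantee must also hold while identification takes place.

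The controller of Section 4.1 can be combined with any symbolic planner that respects Assumption 2. If the plan satisfies a reach-avoid-stay task tightened by the radius in (ii), then the plant satisfies the original task in continuous time.

## 6 Limitations and Future Work

First, the two exponents are shown to match only for $n\ge\kappa$. For smaller $n$, Theorem 3.1 still applies with $T\le n/3$, but we have no matching controller. Second, we do not determine the optimal growth under componentwise limits. Third, the constants are not optimized and deteriorate as $\eta\to0$, so the results describe a scaling law and do not provide a practical tuning. Measurements are assumed exact throughout.

## 7 Conclusion

We determined how far the VCZ radius can be reduced when the confinement law is sampled. Under Euclidean bounds, in high dimension and for small sampling periods, unknown inertia multiplies the sampling term by $\kappa^\alpha$, up to an arbitrarily small change in the exponent. The exponent depends only on the ratio of load to torque, and it increases from $0$ to $1$ as the torque reserve vanishes.

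# Appendix

## A Proof of Theorem 3.1

The following lemma is a variant of the extremal construction in [8]. We include a direct proof. The adaptive choice of axes that follows it is the resisting-oracle method of [10].

**Lemma A.1.** For $T\ge2$ there are real $2T\times2T$ matrices $A,R$ and a unit vector $f$ with the following properties. The matrix $A$ is symmetric with eigenvalues in $[T^{-\gamma}/5,1]$, and $\|R-I\|\le s$. With $H=AR$, every real polynomial $q$ of degree less than $T$ satisfies

$$\|q(H)f\|\ge|q(0)|/3. \tag{7}$$

*Proof.* Let $z_0=1-1/T$ and $\mu_0=T^{-\gamma}/z_0\in[T^{-\gamma},1]$. Define

$$\Phi(z)=\frac{\cos\phi}{5}\Big(\mu_0-\frac{(1-z)^\gamma}{z}\Big),$$

so that $\Phi(z_0)=0$. For $z=e^{i\vartheta}$ with $0\le\vartheta\le2\pi$,

$$-(1-z)^\gamma/z=(2\sin(\vartheta/2))^\gamma\, e^{i\phi(1-\vartheta/\pi)}.$$

Hence each point $\psi$ of the curve $\Gamma=\Phi(\{|z|=1\})$ satisfies

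$$|\arg\psi|\le\phi,\qquad a(\psi):=|\psi|/\cos\phi\in[T^{-\gamma}/5,1].$$

It follows that

$$|\psi/a(\psi)-1|^2=\cos^2\phi-2\cos\phi\cos(\arg\psi)+1\le s^2 .$$

Let $\mathcal P$ be the affine space of real polynomials of degree less than $T$ with $q(0)=1$. It has dimension $T-1$. For $q\in\mathcal P$, the function $z^{T-1}q(\Phi(z))$ is analytic in the unit disk and continuous on its closure. The maximum principle gives $\max_\Gamma|q|\ge z_0^{T-1}\ge1/e>1/3$.

Thus the closed convex sets $\{q\in\mathcal P:|q(\psi)|\le1/3\}$, $\psi\in\Gamma$, have empty intersection. Any $T$ distinct points give a compact intersection. By compactness and Helly's theorem, there are $\psi_1,\dots,\psi_T\in\Gamma$ with $\max_j|q(\psi_j)|>1/3$ for all $q\in\mathcal P$.

Now separate the convex set

$$\{y\in\mathbb R^T:\ \exists q\in\mathcal P\ \ \forall j,\ y_j\ge|q(\psi_j)|^2\}$$

from $(-\infty,1/9)^T$. This gives weights $p_j\ge0$ with sum $1$ such that $\sum_j p_j|q(\psi_j)|^2\ge1/9$ on $\mathcal P$. On $\mathbb C^T\cong\mathbb R^{2T}$, take $A=\operatorname{diag}(a(\psi_j))$, $R=\operatorname{diag}(\psi_j/a(\psi_j))$ and $f=(\sqrt{p_j})_j$. ∎

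*Proof of Theorem 3.1.* Let $\mathcal K_k=\operatorname{span}(f,\dots,H^{k-1}f)$ and $\mathcal K_0=\{0\}$. Since $H$ is invertible, a linear dependence among $f,\dots,H^{T-1}f$ would yield one with a nonzero coefficient on $f$, contradicting (7). After an orthogonal change of coordinates we may therefore assume that $f=\mathsf e_1$ and $\mathcal K_k=\operatorname{span}(\mathsf e_1,\dots,\mathsf e_k)$ for $k\le T$.

We construct a trajectory together with an $n\times2T$ matrix $Z$ with orthonormal columns $Z_j$. Put $a_0=(\varepsilon-s)/(5T^\gamma)$. For $k=0,\dots,T-1$, suppose that $Z_1,\dots,Z_k$ and the trajectory on $[0,k]$ are defined. The controller then determines $\tau_k$. Choose a unit vector $Z_{k+1}$ orthogonal to $Z_1,\dots,Z_k,\tau_0,\dots,\tau_k$. Put $t_k=\sum_{j\le k}\langle Z_j,\tau_k\rangle\mathsf e_j\in\mathcal K_k$, and on $[k,k+1)$ let

$$\ddot x=ZHt_k+(\tau_k-Zt_k)+a_0Z_1. \tag{8}$$

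This involves only $Z_1,\dots,Z_{k+1}$, because $Ht_k\in\mathcal K_{k+1}$. Finally, choose the remaining columns orthogonal to $\tau_0,\dots,\tau_{T-1}$. All these choices are possible since $n\ge3T$, and they ensure that $Z^\top\tau_k=t_k$.

Define

$$M^{-1}=ZAZ^\top+I-ZZ^\top,\qquad d=Z\big((R-I)t_k+a_0A^{-1}f\big)\ \text{ on }[k,k+1),$$

and set $d=0$ after time $T$. The eigenvalues of $M$ lie in $[1,5T^\gamma]\subseteq[1,\kappa]$, and $\|d\|\le s+5T^\gamma a_0=\varepsilon$. Moreover, $M^{-1}(\tau_k+d)$ equals the right-hand side of (8). So the constructed trajectory is the closed-loop trajectory of this fixed plant and disturbance.

Integrating (8) twice gives

$$Z^\top x(T)=\frac{a_0T^2}{2}f+H\sum_{k<T}\Big(T-k-\frac12\Big)t_k=q(H)f,$$

where $\deg q<T$ and $q(0)=a_0T^2/2$. By (7), $\|x(T)\|\ge a_0T^2/6=(\varepsilon-s)T^{2-\gamma}/30$. ∎

## B Proof of Proposition 4.1

Every request takes at least one and finitely many samples, and $\|\tau_k\|\le1$ by construction. A finite admissible sequence $w$ can be extended by zeros, so we may assume that the run is infinite. Until the end of Lemma B.2, $C$ denotes constants that depend only on $\varepsilon_1$ and $\phi$. In particular, they do not depend on $K$, $B$, $\kappa$ or $n$.

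For $m>0$ and $\Delta\ge0$, call $g$ an *$(m,\Delta)$-answer* to $b$ if the vectors $\sigma=b-mg$ and $\zeta=Mg-\sigma$ satisfy

$$\|\zeta\|^2\le\varepsilon_1^2\|\sigma\|^2+\Delta^2. \tag{9}$$

**Lemma B.1.** (a) An $(m,\Delta)$-answer satisfies

$$\|\sigma\|\le\frac{\min\{1,\kappa/m\}\|b\|+\Delta}{1-\varepsilon_1},\qquad \max\{\|Mg\|,\,m\|g\|\}\le\frac{\|b\|+\Delta}{1-\varepsilon_1}.$$

(b) The sum of $N$ $(m,\Delta)$-answers to $b/N$ is an $(m,N\Delta)$-answer to $b$.

*Proof.* We have $g=(M+mI)^{-1}(b+\zeta)$ and $\sigma=(M+mI)^{-1}(Mb-m\zeta)$. Together with $\|\zeta\|\le\varepsilon_1\|\sigma\|+\Delta$, this gives (a).

For a fixed request, $\|\zeta\|^2-\varepsilon_1^2\|\sigma\|^2$ is convex in $g$, since its Hessian is $2\big((M+mI)^2-\varepsilon_1^2m^2I\big)$. So the mean of the $N$ answers is an $(m,\Delta)$-answer to $b/N$. Scaling by $N$ gives (b). ∎

Say that layer $\ell$ has *accuracy $\delta$* if it returns $(m_\ell,\delta U_\ell)$-answers for as long as all its requests have norm at most $U_\ell$. Put $\delta_*=(s-\varepsilon_1)/10$.

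**Lemma B.2.** Suppose that layer $\ell-1$ has accuracy $\delta\le\delta_*$. Then layer $\ell$ has accuracy $C(\delta^2+1/K)^{1/2}$. While its requests have norm at most $U_\ell$, its backlog $y$ satisfies $\|My\|\le CU_\ell$ and $m_{\ell-1}\|y\|\le CU_\ell$.

*Proof.* Use the notation of Section 4.1.2, so $\|\beta_j\|\le U$. Put $\sigma_j=b_j-mg_j$ and $\zeta_j=Mg_j-\sigma_j$, and extend all sequences by zero to $j<0$. Since $N_jU\le\|b_j\|+U$, Lemma B.1(b) gives

$$\|\zeta_j\|^2\le\varepsilon_1^2\|\sigma_j\|^2+\delta^2(\|b_j\|+U)^2. \tag{10}$$

**Step 1: The linear loop.** Let $z$ denote the delay by one round. By construction,

$$\sigma=\beta-m\,c(z)g=\beta-m_\ell\hat g. \tag{11}$$

Substituting $g=M^{-1}(\sigma+\zeta)$ yields

$$\sigma=F_1\beta-F_2\zeta,\qquad F_1=(I+m\,c(z)M^{-1})^{-1},\qquad F_2=I-F_1. \tag{12}$$

For $|z|<1/\rho$ we have $|\arg c(z)|\le\gamma\pi/2=\pi-\phi$. Every complex $\psi$ with $|\arg\psi|\le\pi-\phi$ satisfies $|1+\psi|\ge s\max\{1,|\psi|\}$. Diagonalizing $M$, we see that $F_1$ and $F_2$ are analytic on this disk with norm at most $1/s$.

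We use the exponential weighting of small-gain theory [11]:

$$|y|_j^2=\sum_{i\le j}\rho^{j-i}\|y_i\|^2 .$$

If $F$ is analytic and bounded on $|z|<1/\rho$, then $|Fy|_j\le(\sup\|F\|)\,|y|_j$. This is Parseval's identity applied to $\rho^{-i/2}y_i$, truncated after $j$. It also holds for bounded sequences extending to $-\infty$.

**Step 2: Mean-square bounds.** We have $|\beta|_j\le\sqrt BU$. By (11), $mg=(1-\rho z)^\gamma(\beta-\sigma)$, and this filter is bounded by $4$. Hence $|b|_j\le5|\sigma|_j+4\sqrt BU$. Then (10) and (12) give

$$|\zeta|_j\le(\varepsilon_1+5\delta)|\sigma|_j+5\delta\sqrt BU,\qquad s|\sigma|_j\le\sqrt BU+|\zeta|_j .$$

Since $5\delta\le(s-\varepsilon_1)/2$, it follows that

$$|\sigma|_j,\ |\zeta|_j,\ |b|_j,\ |Mg|_j,\ m|g|_j\le C\sqrt B\,U. \tag{13}$$

Let $\mathcal J=\{j_0,\dots,j_1\}$ be the $J$ rounds serving one request $b'$. Write $\|\cdot\|_{\mathcal J}$ for the unweighted $\ell_2$ norm on $\mathcal J$. This set consists of $K$ windows of length $B$, and $\rho^B\ge1/4$. So each sequence in (13) has $\|\cdot\|_{\mathcal J}\le C\sqrt JU$. In particular, the means $\bar\sigma$ and $\bar\zeta$ over $\mathcal J$ have norm at most $CU$.

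**Step 3: The backlog.** The $c_i$ are nonnegative and sum to $B^\gamma$. Therefore

$$E_j:=\sum_{i\le j}(g_i-\hat g_i)=\sum_{i\ge0}\theta_i\,g_{j-i},\qquad \theta_i=B^{-\gamma}\sum_{i'>i}c_{i'} .$$

The tails satisfy

$$\theta_i\le B^{-\gamma}\rho^{3i/4}c(\rho^{-3/4})=\rho^{3i/4}\Big(\frac{1-\rho}{1-\rho^{1/4}}\Big)^{\gamma}\le16\rho^{3i/4}.$$

Cauchy–Schwarz, the bound $\sum_i\rho^{i/2}\le2B$ and (13) now give

$$\|ME_j\|,\ m\|E_j\|\le CBU. \tag{14}$$

The backlog at the start of $\mathcal J$ is $E_{j_0-1}$. During $\mathcal J$ the layer receives $\sum_{\mathcal J}N_j\le CJ$ answers. By Lemma B.1(a), each has $\|Mg\|,m\|g\|\le CU$. Since $JU=U_\ell$, the backlog bounds follow.

**Step 4: Averaging preserves the relative error.** Put $\beta^*=b'/J$ and $\sigma^*=F_1(1)\beta^*-F_2(1)\bar\zeta$. Regarding constants as two-sided sequences, (12) gives

$$\sigma-\sigma^*=F_1(\beta-\beta^*)-F_2(\zeta-\bar\zeta).$$

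Split each input into its part on $\mathcal J$ and its part before $j_0$. Since $\beta=\beta^*$ on $\mathcal J$, the parts on $\mathcal J$ contribute at most $\|\zeta-\bar\zeta\|_{\mathcal J}/s$ to $\|\sigma-\sigma^*\|_{\mathcal J}$. Each earlier part $y$ has $|y|_{j_0-1}\le C\sqrt BU$. For $F\in\{F_1,F_2\}$ it contributes

$$\|Fy\|_{\mathcal J}\le\rho^{-J/2}|Fy|_{j_1}\le\rho^{-J/2}|y|_{j_1}/s=|y|_{j_0-1}/s .$$

The mean is the closest constant in $\|\cdot\|_{\mathcal J}$, so

$$\|\sigma-\bar\sigma\|_{\mathcal J}\le\|\zeta-\bar\zeta\|_{\mathcal J}/s+C\sqrt BU.$$

Because $\varepsilon_1<s$, this implies

$$\varepsilon_1^2\|\sigma-\bar\sigma\|^2_{\mathcal J}\le\|\zeta-\bar\zeta\|^2_{\mathcal J}+CBU^2. \tag{15}$$

On the other hand, summing (10) over $\mathcal J$ gives

$$J\|\bar\zeta\|^2+\|\zeta-\bar\zeta\|_{\mathcal J}^2\le\varepsilon_1^2J\|\bar\sigma\|^2+\varepsilon_1^2\|\sigma-\bar\sigma\|_{\mathcal J}^2+C\delta^2JU^2.$$

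By (15) the fluctuation terms cancel, leaving

$$\|\bar\zeta\|^2\le\varepsilon_1^2\|\bar\sigma\|^2+C(\delta^2+1/K)U^2. \tag{16}$$

The layer returns $g'=\sum_{\mathcal J}\hat g_j$. By (11),

$$\sigma':=b'-m_\ell g'=J\bar\sigma,\qquad \zeta':=Mg'-\sigma'=J\bar\zeta-M(E_{j_1}-E_{j_0-1}).$$

By (14) and $\|\bar\zeta\|\le CU$, we have $\|\zeta'\|^2\le J^2\|\bar\zeta\|^2+CJBU^2$. With (16), this yields

$$\|\zeta'\|^2\le\varepsilon_1^2\|\sigma'\|^2+C(\delta^2+1/K)U_\ell^2 .\qquad ∎$$

*Proof of Proposition 4.1.* Layer 0 spends at most $K$ samples on a request of norm at most $U_0=K$. So we may take $Q_0=W_0=2K$. Its answer satisfies $m_0\|g\|\le2$ and $\|Mg-b\|\le\varepsilon_1(\|b\|+1)$. Hence $\|\zeta\|\le\varepsilon_1\|\sigma\|+5$ and $\|\sigma\|\le3K$. Squaring shows that layer 0 has accuracy $(55/K)^{1/2}$.

Applying Lemma B.2 $L$ times, we can choose $K$, depending only on $\varepsilon_1,\phi,L$, so that all layers have accuracy $\delta_*$ for every $B\ge2$. Let $B\ge2$ be the least integer with $m_L\ge2\kappa/(1-\varepsilon_1)$. From now on $C$ may also depend on $L$, so that $B\le C\kappa^{1/(\gamma L)}$.

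Requests to a layer $\ell<L$ have norm at most $U_\ell$ by construction. The first request to layer $L$ is zero. If a request $b$ to this layer has norm at most $U_L$, the next request is $b-m_Lg=\sigma$. By Lemma B.1(a),

$$\|\sigma\|\le\frac{\kappa/m_L+\delta_*}{1-\varepsilon_1}\,U_L\le U_L .$$

Thus all requests are admissible, and $m_L\|\hat\nu\|\le U_L$. Since $m_L\ge\kappa$, also $\|M\hat\nu\|\le U_L$.

Lemma B.2 now gives the first two bounds in (3), with $Q_\ell=CU_\ell$ and $W_\ell=CU_\ell/m_{\ell-1}$ for $\ell\ge1$. Finally,

$$\sum_\ell Q_\ell W_\ell\le CB^{(2-\gamma)L+\gamma}\le C\kappa^{(2-\gamma)/\gamma+1/L}.\qquad ∎$$

## C Proof of Theorem 4.3

**Part (i).** Choose $\phi<\arcsin\varepsilon$ with $\phi/(\pi-\phi)\ge\alpha-\eta$. If $\kappa\ge20$, then $T=\lfloor(\kappa/5)^{1/\gamma}\rfloor$ satisfies $T\ge2$ and $3T\le\kappa\le n$. Theorem 3.1 then bounds $\lambda^\star$ below by a constant times $\kappa^{\alpha-\eta}$. If $\kappa<20$, take $M=I$, $V=G=0$, $\xi\equiv0$ and $d=\pm\varepsilon\mathsf e_1$. One of the signs gives $\|x(1)\|\ge\varepsilon/2$, which suffices.

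For the other term, take $M=\kappa I$, zero load and $\xi=\bar ut\,\mathsf e_1$. Then $\|x(t)\|\le t^2/(2\kappa)$, so the error at $t=\kappa\bar u$ is at least $\kappa\bar u^2/2$. Averaging the two lower bounds proves (i).

**Part (ii).** Choose $\phi>\arcsin\varepsilon$ and $L$ with $\phi/(\pi-\phi)+1/L\le\alpha+\eta$. Put $\varepsilon_1=(\varepsilon+s)/2$ and assume (6). In the epoch starting at $k_0$, write $M_*=M(x(k_0))$.

We prove by induction on $k$ that $\|\dot x\|\le\bar v$ on $[0,k]$, and that every step before $k$ satisfies (2) with the matrix $M_*$ of its epoch. Both claims are clear for $k=0$. Assume them at $k$, where $k_0\le k<k_0+P$. Then every part reported so far satisfies (3) with the matrix of the copy that reported it.

*Speed.* While the speed is at most $\bar v$, we have $\|\ddot x\|\le2$. Hence the signals defined so far satisfy

$$\|y^\ell\|\le2W_\ell\ \ (\ell\le L),\qquad\|y^{L+1}\|\le1,\qquad\|y^{L+2}\|\le\bar u. \tag{17}$$

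By (5), $v_k=r_k+\sum_{\ell\le L}y_k^\ell$. With (4), this gives $\|v_k\|\le\bar u+1+4\sum_\ell W_\ell$. By (6), the speed stays below $\bar v$ on $[k,k+1]$.

*Velocity plant.* It follows that $\|M(x(t))-M_*\|\le\omega$ for $\max\{0,k_0-2P\}\le t\le k+1$. Consequently,

$$\|M_*(v_{k+1}-v_k)-\tau_k\|\le\varepsilon+2\omega\le\varepsilon+\mu .$$

For $\ell\le L$ and $k-P\le j\le k$, the signal $y_j^\ell$ involves only parts reported in the last three epochs. Each such part has $\|M_*\nu^\ell\|\le Q_\ell+\omega W_\ell\le2Q_\ell$. For these $j$ we therefore have

$$\|M_*y_j^\ell\|\le4Q_\ell,\qquad\|M_*o^\ell\|\le2Q_\ell,\qquad\|M_*y_j^{L+1}\|\le1+\omega\le2 .$$

Also $\|M_*y_j^{L+2}\|\le\kappa\bar u$ for all $j$. By (4) and (5),

$$\nu_{k+1}-\nu_k=v_{k+1}-v_k+\sum_{i=0}^{L+2}\frac{y_k^i-y^i_{k-S_i}}{S_i}+\sum_{\ell=0}^L\frac{o^\ell}{P}.$$

After multiplication by $M_*$, each of the $2L+4$ terms in the two sums has norm at most $\mu$. Hence (2) holds with $\|w_k\|\le\varepsilon+(2L+5)\mu=\varepsilon_1$. This completes the induction.

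*Confinement.* The error $e=x-\xi$ satisfies $e(0)=0$ and $e(k+1)-e(k)=r_k+\sum_{i=0}^{L+2}y_k^i$. Summing and using (4),

$$e(k)=\sum_{i=0}^{L+2}\ \sum_{j=k-S_i}^{k-1}\Big(1-\frac{k-1-j}{S_i}\Big)y_j^i .$$

By (17), $\|e(k)\|\le2\sum_\ell S_\ell W_\ell+S_{L+1}+S_{L+2}\bar u$. Within one sample, $e$ changes by at most $2\bar u+3+4\sum_\ell W_\ell$. Since $Q_\ell\ge1$ and $\bar u\le1+\kappa\bar u^2$,

$$\sup_t\|e(t)\|\le C\Big(1+\kappa\bar u^2+\sum_\ell Q_\ell W_\ell\Big), \tag{18}$$

with $C$ depending only on $\varepsilon$ and $\eta$. Now (3) proves (ii).

**Part (iii).** Replace Stage II by $\tau_k=-M_*\nu_k$, reporting the single part $\nu^0=\nu$. For the plant (2) this gives $M_*\nu_{k+1}=w_k$. So $\|\tau_k\|\le1$, and we may take $L=0$ and $Q_0=W_0=1$. The proof of (18) applies unchanged, and we take the smaller of the two values of $h_0$. ∎

## D Proof of Theorem 3.3

Take $s=\sin\phi=\varepsilon/(9\sqrt{\ln n})$ and $T=\lfloor\sqrt{\kappa/5}\rfloor$. For large $\kappa$ we have $s\le1/2$, $T\ge2$, $6T\le n$ and $5T^\gamma\le\kappa$. Repeat the construction of Appendix A with $a_0=s\sqrt n/(5T^\gamma)$ and two changes.

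First, let $\Pi_k$ be the orthogonal projection onto $\mathcal K_k$. Since $\|R-I\|\le1/2$, there is a unique $t'_k\in\mathcal K_k$ with $\Pi_kRt_k'=t_k$. It satisfies $\|t_k'\|\le2\|t_k\|\le2\sqrt n$. Replace $Ht_k$ by $Ht'_k$ in (8). The resulting trajectory is produced by

$$d=Zp_k\ \text{ on }[k,k+1),\qquad p_k=(I-\Pi_k)(R-I)t_k'+a_0A^{-1}f,$$

and $\|p_k\|\le3s\sqrt n$.

Second, choose the columns of $Z$ at random. Each $Z_j$ must lie in a subspace that is determined by the earlier columns and has dimension $D\ge n-3T\ge n/2$. Take an orthonormal basis of this subspace, sum it with independent random signs, and divide by $\sqrt D$. By $\cosh y\le e^{y^2/2}$, each coordinate satisfies

$$\mathbb E\big[e^{\theta Z_j(i)}\mid Z_1,\dots,Z_{j-1}\big]\le e^{\theta^2/n}\qquad(\theta\in\mathbb R).$$

The $j$th coordinate of $p_k$ is deterministic for $j\le k$, and depends only on $Z_1,\dots,Z_k$ for $j>k$. In both cases it is fixed before $Z_j$ is drawn. Successive conditioning gives

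$$\mathbb E\exp\big(\theta\,(Zp_k)(i)-\theta^2\|p_k\|^2/n\big)\le1 .$$

Hence $\mathbb E\,e^{\theta(Zp_k)(i)}\le e^{9s^2\theta^2}$, and Chernoff's bound yields

$$\Pr\big(|(Zp_k)(i)|>\varepsilon\big)\le2e^{-\varepsilon^2/(36s^2)}=2n^{-9/4}.$$

There are $nT\le n^2/6$ pairs $(i,k)$, so some outcome has $\|d\|_\infty\le\varepsilon$ throughout. For this outcome, (7) gives, as before,

$$\|x(T)\|\ge\sqrt n\,\frac{s}{30}\,T^{2\phi/\pi}=\sqrt n\,\exp\Big((1+o(1))\frac{\varepsilon}{9\pi}\sqrt{\ln\kappa}\Big)\qquad(\kappa\to\infty).$$

Since $9\pi<30$, the lower bound follows.

If $M$ is known and constant, the coordinates of $Mx$ are decoupled unit masses, each with torque bound $1$ and load bound $\varepsilon$. Apply Theorem 4.3(iii) to each of them. By Section 4.2, no restriction on $h$ is needed. This gives $\|x\|\le\|Mx\|\le C\sqrt n$. ∎
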